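\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cost}{cost}

\title{Fitting Linear Inverse Models to Nonlinear Systems:\\
Tight Lower Bounds for Every State Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control problems with linear dynamics are well understood, so many methods try to learn a state representation in which the dynamics is linear. Frandsen and Ge train such representations with a linear inverse model, and ask whether a suitable architecture can bring their objective to zero. In this work we determine how small the objective can be over all architectures. Consider a controllable system with $r$ states, one input and no linear factor, sampled with a small time step $\Delta$. We identify an integer $1\le m\le 2r-1$ such that every measurable representation, of any dimension, has normalized loss $\Omega(\min\{1,\Delta^{2m}\tau^{2m+1}\})$ at horizons $2r\le\tau=O(1/\Delta)$. Locally, $2m+1$ fixed features attain this bound. Beyond the horizon $\Delta^{-2m/(2m+1)}$, no representation is asymptotically better than the zero map. For the pendulum and the mountain car this threshold is $\Delta^{-4/5}$. The lower bounds extend to several inputs and to forward (Koopman) models.
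\end{abstract}

\section{Introduction}

Much of the theory of reinforcement learning with continuous states concerns linear dynamics. Practical problems rarely come in this form: the observation may be an image, and the physics behind the image is usually nonlinear. A common response is to train a \emph{state representation mapping} $\phi$ together with a linear model of the features, in the hope that a large enough network absorbs both kinds of nonlinearity.

\citet{frandsen2020} gave a principled objective for this purpose. It asks for the last action of a trajectory to be a linear function of the initial features, the final features and the earlier actions. They proved that zero loss, together with a rank condition, yields features with linear dynamics. In their experiments on the pendulum and the mountain car the population loss stopped at a positive value, and they asked whether a different architecture could bring it to zero.

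Classical results rule out exact smooth linearizations of most systems (see Section~\ref{sec:related}), but they leave this question open. The loss might still tend to zero along a sequence of representations that become wider, steeper or discontinuous, and these representations need not determine the state. We therefore study the infimum of the loss over all measurable $\phi$ of all dimensions.

We first show that, for sampled control systems, this infimum is governed by an integer that we call the \emph{order} of the system. We prove a lower bound in terms of the order, the time step and the horizon, and a short list of explicit features matches it locally. The bound has a threshold. The objective was designed to exclude the representation that is identically zero, yet past a critical horizon this representation is asymptotically optimal. The critical horizon spans a vanishing amount of physical time.

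We then treat discrete-time simulators with a fixed step, including the two used by Frandsen and Ge. When the observation depends only on the state, the optimal loss is positive from horizon four on. When frames are stacked under a repeated action, zero loss becomes possible, but only by reading the last action off the frames.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model and informal statements. Section~\ref{sec:main} contains the formal results, which Section~\ref{sec:examples} applies to concrete systems. The longer proofs are in the appendix.

\section{Related Work}
\label{sec:related}

\paragraph{State Representation Learning with Inverse Models}
The objective we study is due to \citet{frandsen2020}; the later version \citep{frandsen2022} also treats forward models. \citet{mhammedi2020} learn a linear quadratic regulator from nonlinear observations by predicting actions, and \citet{toso2026} use action prediction to preserve unstable modes. \citet{zhang2024} prove sample complexity lower bounds for high-dimensional observations. The recovery guarantees and lower bounds in these works concern latent dynamics that are linear. For finite latent spaces, \citet{lamb2022} and \citet{levine2024} examine which states a multi-step inverse model can distinguish. Our subject is the error that remains, with unlimited data and capacity, when the latent dynamics is nonlinear.

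\paragraph{Linearization of Control Systems}
Lie bracket conditions for equivalence to a linear system go back to \citet{krener1973}, and \citet{arapostathis1989} study the effect of sampling. \citet{claude1983} characterize when a system with a given output can be immersed in a linear one. The constancy of Lie derivatives in our Definition~\ref{def:order} is a truncated form of the condition used in that literature. These results decide whether the error can vanish for smooth maps. We show that the order at which the condition fails gives the size of the error for arbitrary maps.

\paragraph{Koopman Models with Control}
Lifted linear predictors \citep{korda2018} are known to be restrictive in the presence of inputs \citep{bakker2019}. The closest recent results are those of \citet{shang2026} and \citet{heeg2026}, who characterize exact embeddings, possibly of infinite dimension, that contain the state coordinates, and of \citet{deka2026}, who gives bracket conditions for exact smooth embeddings. The multi-step input-affine predictors of Shang et al.\ correspond to the case where our residual \eqref{eq:residual} vanishes for the state coordinates. Heeg and Worthmann also estimate the bias of a given family of observables from above. To our knowledge, no quantitative lower bound that holds uniformly over all representations was known.

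\section{Sampled Systems and Linear Inverse Models}
\label{sec:model}

In this section we describe the systems we consider and the quantity we want to compute.

\subsection{Sampled Control Model}

The latent state $h\in\R^r$ follows the control-affine equation
\begin{equation}
\label{eq:system}
\dot h=g_0(h)+\sum_{\alpha=1}^l u^\alpha g_\alpha(h).
\end{equation}
The action $u_i\in\R^l$ is held during the interval $[i\Delta,(i+1)\Delta)$, and $h_i$ denotes the state at time $i\Delta$. Actions are random, with mean zero and identity covariance. The observation is $x_i=O_i(h_i,\omega)$, where $O_i$ is measurable and $\omega$ is independent of $h_0$ and the actions. This allows arbitrary renderings, observation noise, and distractors that are correlated over time.

\subsection{The Best Achievable Loss}

Up to normalization, the objective of \citet{frandsen2020} at horizon $\tau$ is
\begin{equation}
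\label{eq:loss}
\cL=\frac1{\tau l}\,\E\sum_{i=1}^\tau\Big\|P\phi(x_i)-L_i\phi(x_0)-\sum_{k=1}^{i-1}T_ku_{i-1-k}-u_{i-1}\Big\|_2^2 .
\end{equation}
Setting every parameter to zero gives $\cL=1$. Let $\cL^*$ be the infimum of $\cL$ over all matrices $P,L_i,T_k$ and all measurable $\phi$ of any finite dimension. No architecture can do better than $\cL^*$.

\begin{theorem}[informal]
A controllable single-input system with no linear factor has an order $m\in\{1,\dots,2r-1\}$. For small $\Delta$ and $2r\le\tau=O(1/\Delta)$, we have $\cL^*\ge c\min\{1,\Delta^{2m}\tau^{2m+1}\}$, and locally this is tight up to a constant factor. If $\tau\gg\Delta^{-2m/(2m+1)}$, then $\cL^*\to1$.
\end{theorem}

\subsection{Forward Models}

One can instead fit $\phi(x_{i+1})\approx A\phi(x_i)+Bu_i$. Shrinking $\phi$ makes this error small, so we compare it with the effect that the model attributes to the actions.

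\begin{theorem}[informal]
For the same systems and any fixed length of physical time, the prediction error covariance of every model $(\phi,A,B)$ is at least a constant times its controllability Gramian. The constant does not depend on the model or its dimension.
\end{theorem}

\section{Lower Bounds for Every Representation}
\label{sec:main}

We begin with notation. A vector field $Y$ acts on functions by $Yp=\langle Y,\nabla p\rangle$, so $g_0^jp$ is the $j$-th derivative of $p$ along $g_0$. The Lie bracket is $\ad_YY'=[Y,Y']=YY'-Y'Y$, and we set $X_{j\alpha}=\ad_{g_0}^jg_\alpha$. The index $\alpha$ always ranges over $1,\dots,l$. For a unit vector $\beta\in\R^l$, a subscript $\beta$ denotes the corresponding linear combination, as in $g_\beta=\sum_\alpha\beta_\alpha g_\alpha$. For a random variable $R$ we write $\|R\|=(\E R^2)^{1/2}$. Finally, let
\[
\kappa_m(n)=\Delta^{2m}n^{2m+1}=n\,(n\Delta)^{2m}.
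\]

\begin{definition}
\label{def:order}
A smooth function $p$ on a nonempty open subset of $\R^r$ is \emph{linear to order $k\ge1$} if $g_\alpha g_0^jp$ is constant for all $\alpha$ and all $0\le j<k$. The \emph{order} $m(\beta)$ of the direction $\beta$ is the supremum of those $k$ for which some such $p$ has $g_\beta p\neq0$. It is $0$ if there is no such $k$. We set $m=\min_\beta m(\beta)$ and $\bar m=\sup_\beta m(\beta)$.
\end{definition}

In words, the input enters the equations for $p,g_0p,\dots,g_0^{k-1}p$ with constant coefficients, as it would in a linear system. When $l=1$ and $g_1\not\equiv0$ we have $m=\bar m\ge1$, since $g_1p=1$ can be solved near any point where $g_1\ne0$.

\subsection{The Main Inequality}

We make three assumptions.

\begin{assumption}[Regularity]
\label{as:reg}
The fields $g_0,\dots,g_l$ are smooth, and their derivatives of each positive order are bounded. The state $h_0$ has a density $\mu$ that is continuous and positive on an open set of probability one. The coordinates of the actions are i.i.d.\ and independent of $h_0$, and they are either standard Gaussian or uniform on $[-\sqrt3,\sqrt3]$.
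\end{assumption}

This covers the Gaussian sampling in the theory of Frandsen and Ge and the uniform sampling in their experiments. The scale of the actions can be absorbed into $g_\alpha$.

\begin{assumption}[Controllability]
\label{as:con}
The vectors $X_{j\alpha}(h)$ with $j<r$ span $\R^r$ for almost every $h$.
\end{assumption}

For a linear system this is the Kalman rank condition. For analytic fields it suffices to check it at one point.

\begin{assumption}[No Linear Factor]
\label{as:fac}
There is no smooth map $\xi$ from a nonempty open subset of $\R^r$ to a Euclidean space that satisfies $\frac{d}{ds}\xi(h)=A\xi(h)+Bu$ along \eqref{eq:system}, for constant matrices $A$ and $B\ne0$.
\end{assumption}

Assumption~\ref{as:fac} excludes the case where there is an exact linear dynamics to be found. It holds whenever $\bar m<\infty$, because the coordinates of such a $\xi$ are linear to every order.

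Each coordinate of each error term in \eqref{eq:loss} is a \emph{residual}, by which we mean a random variable
\begin{equation}
\label{eq:residual}
R=p(x_n)-q(x_0)-\sum_{a=0}^{n-1}\langle t_a,u_a\rangle
\end{equation}
with $p,q$ measurable and $t_a\in\R^l$. Our main inequality says that a residual can be small only if the coefficients $t_a$ are small.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:reg}, \ref{as:con} and \ref{as:fac}, we have $\bar m\le2r-1$. For every unit vector $\beta$ and all $H,\epsilon>0$ there are $C,\Delta_0>0$ with the following property. If $\Delta\le\Delta_0$ and $2r\le n\le H/\Delta$, then every residual \eqref{eq:residual} satisfies
\begin{align}
\max_a|\langle t_a,\beta\rangle|&\le\Big(1+\epsilon+\frac{C}{\sqrt{\kappa_{m(\beta)}(n)}}\Big)\|R\|,\label{eq:one}\\
\sum_a\langle t_a,\beta\rangle^2&\le\frac{C}{(n\Delta)^{2m(\beta)}}\,\|R\|^2.\label{eq:all}
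\end{align}
\end{theorem}

The constants depend on the system, the sampling distributions, $\beta$, $H$ and $\epsilon$. They do not depend on $p$, $q$ or the observation maps.

The difficulty is that $p$ and $q$ have no regularity and no bound on their size, so we cannot expand them, and no error term involving them is negligible. We instead construct a random variable $W$ with $\E[W\mid h_0]=\E[W\mid h_n]=0$ \emph{exactly} and with prescribed correlations with the actions. Then $\E[WR]$ does not involve $p$ or $q$, and Cauchy--Schwarz bounds $\|R\|$ from below. Integration by parts reduces the construction of $W$ to finding a divergence-free combination of the fields that describe the average effect of each action. The order determines how large the coefficients of this combination have to be.

Several ingredients are classical. The integration by parts follows the Malliavin calculus \citep{bismut1981}, with the kernel of \citet{stein1986} for uniform actions. We expand flows as in \citet{agrachev1978}. The duality between functions and divergence-free fields is in the spirit of \citet{sullivan1976}. The full proof is in Appendix~\ref{app:main}.

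\subsection{The Optimal Loss}

We can now answer the question about architectures.

\begin{theorem}
\label{thm:loss}
Suppose Assumptions~\ref{as:reg}, \ref{as:con} and \ref{as:fac} hold, and fix $H>0$. There are $c,C,\Delta_0>0$ such that the following hold for $\Delta\le\Delta_0$ and $2r\le\tau\le H/\Delta$.
\begin{enumerate}
\item[(a)] $\cL^*\ge c\min\{1,\kappa_m(\tau)\}$.
\item[(b)] $\cL^*\to1$ along every sequence of such pairs $(\Delta,\tau)$ with $\kappa_{\bar m}(\tau)\to\infty$.
\item[(c)] Suppose $m\ge1$, the state can be decoded from the observation, and $\mu$ has compact support. Suppose that on a neighborhood of this support there is an $\R^l$-valued map $p$ whose coordinates are linear to order $m$, with $g_\alpha p=e_\alpha$ for all $\alpha$. Then $\cL^*\le C\min\{1,\kappa_m(\tau)\}$. This bound is achieved by a representation of dimension $(2m+1)l$ that does not depend on $\Delta$ or $\tau$.
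\end{enumerate}
\end{theorem}

If $m=0$, part (a) is already tight because $\cL^*\le1$. If $l=1$, the map $p$ in (c) exists on some ball by the definition of $m$. Hence the rate in (a) is exact for \emph{every} single-input system satisfying our assumptions, when it is started in that ball.

Intuitively, the rate arises as follows. One action moves the state by about $\Delta$, so we must scale $p$ by $1/\Delta$ to read it off. The earlier actions move the state by about $\Delta\sqrt\tau$. Their effect on $p$ becomes state dependent only after $m$ integrations in time, which contribute a factor $(\tau\Delta)^m$. The product of these three factors is $\sqrt{\kappa_m(\tau)}$.

Part (b) applies whenever the physical time $\tau\Delta$ is fixed and $\Delta\to0$. It also forces the predictions themselves to vanish. Suppose a solution has $\cL\le1$, and let $v$ be the mean square of its predicted actions, normalized as in \eqref{eq:loss}. Halving its matrices gives loss $\frac12(1+\cL)-\frac v4$, so $v\le4(1-\cL^*)\to0$.

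\subsection{Forward Models}

\begin{corollary}
\label{cor:forward}
Under the same assumptions, for every $H>0$ there are $c,\Delta_0>0$ such that the following holds for $\Delta\le\Delta_0$ and $2r\le n\le H/\Delta$. For every measurable $\phi$ and all matrices $A,B$, the error $e=\phi(x_n)-A^n\phi(x_0)-\sum_{k<n}A^kBu_{n-1-k}$, if square integrable, satisfies
\[
\E[ee^\top]\succeq c\,(n\Delta)^{2\bar m}\sum_{k=0}^{n-1}A^kB(A^kB)^\top .
\]
\end{corollary}

\begin{proof}
For each vector $z$, the variable $\langle z,e\rangle$ is a residual with $t_{n-1-k}=(A^kB)^\top z$. Sum \eqref{eq:all} over $\beta=e_1,\dots,e_l$ and use $n\Delta\le H$.
\end{proof}

\section{Examples}
\label{sec:examples}

We now consider three questions. What is the order of the standard benchmarks? Can the bound $2r-1$ be improved? What happens in the actual simulators, where the step is fixed?

\paragraph{Pendulum and Mountain Car}
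Both systems have the form $\dot y=v$, $\dot v=f(y)+bu$, where $f$ is a nonconstant sinusoid and $b\ne0$. Here $X_0=b\,\partial_v$, $X_1=-b\,\partial_y$ and $X_2=f'(y)X_0$, so Assumption~\ref{as:con} holds. The function $p=v/b$ is linear to order $2$ on all of $\R^2$. If a function is linear to order $3$, then $X_0p$ and $X_2p=f'(y)X_0p$ are both constant (Lemma~\ref{lem:order}(a)), which forces $X_0p=0$. Thus $m=2$. In the range of Theorem~\ref{thm:loss}, for decodable observations and any compactly supported $\mu$ as in Assumption~\ref{as:reg},
\[
\cL^*=\Theta\big(\min\{1,\Delta^4\tau^5\}\big).
\]
The optimal loss tends to $0$ if $\tau\ll\Delta^{-4/5}$ and to $1$ if $\tau\gg\Delta^{-4/5}$. No network improves on five explicit features by more than a constant factor.

\paragraph{Systems of Maximal Order}
Index the coordinates $h^0,\dots,h^{r-1}$ modulo $r$, and let $\Pi$ be the cyclic shift $\Pi e_i=e_{i+1}$. For $1\le b\le r$, take
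\[
g_0(h)=\Pi h+\sin(h^{r-1})\,e_b,\qquad g_1=e_0 .
\]
Then $X_j=(-1)^je_j$ for $j<r$, so by Lemma~\ref{lem:order}(a) a function on a ball is linear to order $r$ exactly when it is affine. Let $p=\langle c,h\rangle$ with $c_0\ne0$, and let $j\ge0$ be the first index with $c_{b+j}\ne0$. The functions $p,g_0p,\dots,g_0^jp$ are linear, and $g_0^{j+1}p$ is not affine on any ball. Hence $p$ is linear to order $r+j$ and to no higher order. The largest possible $j$ is $r-b$, attained by $p=h^0$, so $m=2r-b$. Every positive integer therefore occurs as an order, and $b=1$ attains $2r-1$.

\paragraph{Simulators with a Fixed Step}
For a fixed step we have a simpler criterion, which gives positivity without a rate. It is proved in Appendix~\ref{app:fixed}.

\begin{theorem}
\label{thm:fixed}
Let $F:\R^r\times\R^l\to\R^r$ be real analytic. Suppose it has two equilibria $F(h,u)=h$ whose linearizations $(A,B)$ and $(A',B')$ are controllable, and that $A$ and $A'$ have no common eigenvalue. Let $n\ge2r$. Suppose that on some ball of values of $(h_0,u_0,\dots,u_{n-1})$, the joint density is bounded away from zero and the trajectory obeys $h_{a+1}=F(h_a,u_a)$. Then there is $c>0$ such that every residual satisfies $\|R\|^2\ge c\sum_a\|t_a\|_2^2$. In particular, $\cL^*>0$ for all $\tau\ge n$.
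\end{theorem}

The horizon $2r$ is optimal. For $r\ge2$ consider $h_{a+1}=\Pi h_a+\sin(h_a^{r-1})e_1+u_ae_0$, with the state observed. The equilibria $0$ and $(\pi,\dots,\pi)$ are controllable, with coprime characteristic polynomials $\lambda^r\mp\lambda-1$, so $\cL^*>0$ at $\tau=2r$. On the other hand, $h^{r-1}_a$ depends only on $h_0$ for $a<r$. Following the shift, for $i\le2r-1$ the coordinate $h_i^0$ equals $u_{i-1}+u_{i-1-r}$ plus a function of $h_0$, where the second action is omitted if $i\le r$. Taking $h^0$ and these functions as features gives zero loss at $\tau=2r-1$.

Away from their clipping limits, and after rescaling the velocity, the Gym pendulum and mountain car \citep{brockman2016} follow
\[
v^+=v+f(y)+bu,\qquad y^+=y+v^+,
\]
with $f(y)=0.0375\sin y$ and $f(y)=-0.0025\cos3y$ respectively. At a zero of $f$ the linearization is controllable, with determinant $1$ and trace $2+f'(y)$. At a stable zero the eigenvalues are $e^{\pm i\vartheta}$ with $0<\vartheta<\pi/3$. At an unstable zero they are distinct positive reals. Trajectories that start near the stable rest point and use small actions are not clipped. Theorem~\ref{thm:fixed} therefore gives $\cL^*>0$ for every $\tau\ge4$. The same holds when each action is repeated three times: the linearizations become $(A^3,(I+A+A^2)B)$, which are again controllable with disjoint spectra.

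\paragraph{Stacked Frames}
Frandsen and Ge repeat each action three times and concatenate the three frames. Then $x_i$ is a function of $(h_{i-1},u_{i-1})$ for $i\ge1$, which takes it outside our observation model. If the frames show the positions $y',y'',y'''$ exactly, then $bu_{i-1}=y'''-2y''+y'-f(y'')$. The representation $\phi(x_i)=u_{i-1}$ then has zero loss, although it records nothing except the last action.

Every solution with loss near zero must use this shortcut. Let $\tau\ge5$ and condition on $u_{\tau-1}$. The last term of \eqref{eq:loss} becomes a residual with $n=\tau-1$ and coefficients $T_{\tau-1},\dots,T_1$. Theorem~\ref{thm:fixed} gives
\[
\sum_{k=1}^{\tau-1}T_k^2\le C\cL,
\]
where $C$ depends on $\tau$ but not on $\phi$. So as $\cL\to0$, the earlier actions drop out of the model and $P\phi(x_i)-L_i\phi(x_0)$ converges to $u_{i-1}$ in $L^2$.

\section{Conclusion and Future Work}

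We determined, up to constants, how well any representation can fit a linear inverse model to a sampled nonlinear system. The answer depends on the order of the system, and the horizon must stay below $\Delta^{-2m/(2m+1)}$ for the loss to be small. Our bounds concern the loss only, and they are consistent with the finding of Frandsen and Ge that features trained to a positive loss can support good policies.

Several questions remain. Our constants are not explicit; does $\cL^*$ converge to a function of $\kappa_m(\tau)$ at the threshold? Our upper bound needs one map $p$ on the whole support of $\mu$; what is the rate when local solutions cannot be glued together? Finally, how much longer can the horizon be if the matrices $T_k$ may depend on the initial state?

\newpage
\appendix

\section{Deferred Proofs from Section~\ref{sec:main}}
\label{app:main}

Throughout, $K=2r-1$ and $S=n\Delta$, and $\Omega$ is the open set of full measure on which the vectors in Assumption~\ref{as:con} span $\R^r$. Constants may change from line to line and never depend on $n$ or $\Delta$.

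\subsection{Flows and Orders}

Let $\Phi_s$ be the flow of \eqref{eq:system} from time $0$ to time $s$ under the random input $u(\cdot)$, and let $\bar\Phi_s$ be the flow with zero input. Both are diffeomorphisms of $\R^r$. Put
\[
\Lambda=\int_0^S(1+\|u(s)\|_2)\,ds,\qquad V=\sup_{s\le S}\Big\|\int_0^su\Big\|_2 .
\]

\begin{lemma}
\label{lem:flow}
Let $Q$ be compact and $s\le S\le H$. For each $k$, the $C^k(Q)$ norms of $\Phi_s$ and $(D\Phi_s)^{-1}$ are at most $Ce^{C\Lambda}$, and $\|\Phi_s-\bar\Phi_s\|_{C^1(Q)}\le Ce^{C\Lambda}V$. Moreover $\E V^2\le4lS\Delta$, and $\E[\Lambda^Ne^{\lambda\Lambda}]\le C_{N,\lambda}S^N$ for all integers $N\ge0$ and all $\lambda\ge0$.
\end{lemma}

\begin{proof}
The first bound is Gr\"onwall's inequality for \eqref{eq:system} and its variational equations. In the integral equations for $\Phi_s$ and $D\Phi_s$, integrating the input terms by parts in time bounds them by $Ce^{C\Lambda}V$. Gr\"onwall's inequality, applied first to $\Phi_s-\bar\Phi_s$ and then to its derivative, gives the second bound. The bound on $V$ is Doob's inequality. The last bound is Jensen's inequality, since $\Lambda/S$ is an average of copies of $1+\|u_0\|_2$.
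\end{proof}

\begin{lemma}
\label{lem:order}
(a) A function $p$ is linear to order $k$ if and only if $X_{j\alpha}p$ is constant for all $j<k$ and all $\alpha$. In that case $X_{j\alpha}g_0^ip=(-1)^jg_\alpha g_0^{i+j}p$ whenever $i+j<k$.

(b) Under Assumptions~\ref{as:con} and \ref{as:fac}, if $p$ is linear to order $2r$, then all these constants are zero. In particular $\bar m\le K$.
\end{lemma}

\begin{proof}
(a) We have $X_{j+1,\alpha}=g_0X_{j\alpha}-X_{j\alpha}g_0$. So if the functions $X_{j\alpha}g_0^ip$ with $i+j=s-1$ are constant, then the functions $(-1)^jX_{j\alpha}g_0^ip$ with $i+j=s$ all coincide. For $s<k$, either condition makes one of the latter constant. Induction on $s$ proves the claim.

(b) Restrict $p$ to a ball in $\Omega$ with center $h^*$, and let $p_i=g_0^ip$. The $r+1$ vectors $\nabla p_0(h^*),\dots,\nabla p_r(h^*)$ are dependent, so some function $q=p_k-\sum_{i<k}a_ip_i$ with $k\le r$ has $\nabla q(h^*)=0$. By (a), $X_{j\alpha}q$ is constant for $j<r$, and it vanishes at $h^*$. Since these fields span, $q$ is constant on the ball.

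Hence the span of $1,p_0,\dots,p_{k-1}$ is invariant under $g_0$ and contains every $p_i$. Each $g_\alpha$ maps it to constants. So $\xi=(1,p_0,\dots,p_{k-1})$ satisfies $\dot\xi=A\xi+Bu$, and Assumption~\ref{as:fac} gives $B=0$. Thus $g_\alpha p_i=0$ on the ball for all $i$.
\end{proof}

\subsection{Vector Fields with the Same Divergence}

Fix a smooth probability density $\rho$ with compact support $Q\subset\Omega$. Let $\cD$ be the space of smooth functions supported in $Q$, and let $\cD_0$ be the subspace of those with integral zero. For smooth vector fields supported in $Q$, write $Y\sim Y'$ if $\dv Y=\dv Y'$. Define the increasing sequence of vector spaces
\[
\cF_k=\Big\{Y:\ Y\sim\sum_{j\le k}\sum_\alpha\varphi_{j\alpha}X_{j\alpha}\text{ for some }\varphi_{j\alpha}\in\cD_0\Big\}.
\]
Let $\fg_k$ be the real Lie algebra generated by the $X_{j\alpha}$ with $j\le k$. For a word $w=w_1\cdots w_k$ in the letters $0,\dots,l$, write $|w|=k$ and $\ad_w=\ad_{g_{w_1}}\cdots\ad_{g_{w_k}}$. Call $w$ \emph{pure} if all its letters are $0$.

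\begin{lemma}
\label{lem:bracket}
We have $\varphi Y\in\cF_k$ if $\varphi\in\cD_0$ and $Y\in\fg_k$, and also if $\varphi\in\cD$ and $Y\in[\fg_k,\fg_k]$. Consequently $\varphi\ad_wg_\alpha\in\cF_{|w|}$ if $\varphi\in\cD_0$, or if $\varphi\in\cD$ and $w$ is not pure.
\end{lemma}

\begin{proof}
Testing against gradients and integrating by parts shows that
\[
\varphi[Y,Y']\sim\dv(\varphi Y')\,Y-\dv(\varphi Y)\,Y' .
\]
Both coefficients on the right lie in $\cD_0$ for every $\varphi\in\cD$. The first statement follows by induction on the length of brackets.

For the second, $\ad_{g_\alpha}$ maps $\fg_k$ into $[\fg_k,\fg_k]$. The derivation $\ad_{g_0}$ maps $\fg_k$ into $\fg_{k+1}$ and $[\fg_k,\fg_k]$ into $[\fg_{k+1},\fg_{k+1}]$. So $\ad_wg_\alpha$ lies in $\fg_{|w|}$, and in $[\fg_{|w|},\fg_{|w|}]$ unless $w$ is pure.
\end{proof}

The next lemma turns the absence of functions of high order into the existence of divergence-free fields.

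\begin{lemma}
\label{lem:dual}
For every $\varphi\in\cD$, we have $\varphi X_{j\beta}\in\cF_{j+m(\beta)}$ for all $j$ and $\beta$, and $\varphi X_{j\alpha}\in\cF_K$ for all $j\le K$ and $\alpha$.
\end{lemma}

\begin{proof}
Fix $k$. For $b\in\R^{(k+1)l}$ write $b\cdot X=\sum_{j\le k,\alpha}b_{j\alpha}X_{j\alpha}$. Let $N$ be the subspace of those $b$ for which $\varphi\,b\cdot X\in\cF_k$ for all $\varphi\in\cD$. It suffices to check this for one $\varphi$ of integral one, since two such functions differ by an element of $\cD_0$.

We claim that for each $c\in N^\perp$ there is a smooth $p$, on some nonempty open set, with $X_{j\alpha}p=c_{j\alpha}$ for all $j\le k$ and $\alpha$. Lift $X_{j\alpha}$ to the field $(X_{j\alpha},c_{j\alpha})$ on $\R^r\times\R$. Every element of the Lie algebra generated by the lifts has the form $(b\cdot X+Y,\langle b,c\rangle)$ with $Y\in[\fg_k,\fg_k]$. Its values at $(h,y)$ form a subspace $E(h)$ that does not depend on $y$. Among interior points of $Q$, the dimension of $E(h)$ is maximal on a nonempty open set $U$. So $E$ is an involutive distribution of constant rank on $U\times\R$.

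Suppose that the vertical vector $(0,1)$ lies in $E(h)$ for all $h\in U$. Using a local frame on a small ball, we can write
\[
(0,1)=\sum_ia_i(h)\,\big(b^i\cdot X+Y_i,\ \langle b^i,c\rangle\big)
\]
with smooth $a_i$. Take a smooth $\zeta$ of integral one supported in the ball, and set $b=\sum_ib^i\int\zeta a_i$. The last coordinate gives $\langle b,c\rangle=1$. The other coordinates and Lemma~\ref{lem:bracket} give
\[
\sum_i\zeta a_i\,b^i\cdot X=-\sum_i\zeta a_iY_i\in\cF_k .
\]
The left side differs from $\zeta\,b\cdot X$ by a combination of the $X_{j\alpha}$ with coefficients in $\cD_0$. Hence $b\in N$, which contradicts $c\in N^\perp$.

So $(0,1)\notin E(h)$ for some $h\in U$. By the Frobenius theorem, $E$ has a first integral near $(h,0)$ with nonzero derivative in $y$. Its level set is locally a graph $y=p(h)$. The lifts are tangent to this graph, which means that $X_{j\alpha}p=c_{j\alpha}$. This proves the claim.

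By Lemma~\ref{lem:order}(a), this $p$ is linear to order $k+1$, and $(b\cdot X)p=\langle b,c\rangle$ for all $b$. Therefore, if $b\cdot X$ annihilates every function that is linear to order $k+1$, then $b\in N^{\perp\perp}=N$.

We apply this twice. If $p$ is linear to order $j+m(\beta)+1$, then $g_0^jp$ is linear to order $m(\beta)+1$, so $X_{j\beta}p=(-1)^jg_\beta g_0^jp=0$ by the definition of $m(\beta)$. If $p$ is linear to order $K+1=2r$, then $X_{j\alpha}p=0$ for $j\le K$ by Lemma~\ref{lem:order}(b).
\end{proof}

\subsection{The Average Effect of an Action}

Write $\Phi_s^*Y=(D\Phi_s)^{-1}(Y\circ\Phi_s)$. For $0\le a<n$, define the random vector field
\[
G_{a\alpha}=\frac1\Delta\int_{a\Delta}^{(a+1)\Delta}\Phi_s^*g_\alpha\,ds .
\]
Variation of constants gives
\begin{equation}
\label{eq:variation}
\frac{\partial\Phi_S}{\partial u_a^\alpha}=\Delta\,D\Phi_S\,G_{a\alpha}.
\end{equation}
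Thus changing an action has the same effect on $h_n$ as moving $h_0$ along $\Delta G_{a\alpha}$.

Let $\sigma(u)=1$ for Gaussian actions and $\sigma(u)=(3-u^2)/2$ for uniform actions. For one action coordinate $u$, integration by parts gives
\begin{equation}
\label{eq:stein}
\E[uf(u)]=\E[\sigma(u)f'(u)]
\end{equation}
whenever $f$ is smooth and $f'$ grows at most exponentially. In particular $\E\sigma(u)=1$. Define $\bar G_{a\alpha}(h)=\E[\sigma(u_a^\alpha)G_{a\alpha}(h)]$, where the expectation is over the actions. This is a smooth deterministic field by Lemma~\ref{lem:flow}. In this subsection $S\le1$, and $O(\cdot)$ for a vector field refers to the $C^1(Q)$ norm.

\begin{lemma}
\label{lem:expand}
There are real numbers $c_{j\alpha w}$, independent of $n$ and $\Delta$, such that for all $a<n$,
\[
\bar G_{a\alpha}=\sum_{j=0}^K\binom aj\Delta^jZ_{j\alpha}+O(S^{K+1}),\qquad
Z_{j\alpha}=X_{j\alpha}+\sum_{j<|w|\le K}c_{j\alpha w}\,\Delta^{|w|-j}\ad_wg_\alpha .
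\]
If $w$ is pure, then $c_{j\alpha w}$ does not depend on $\alpha$.
\end{lemma}

\begin{proof}
Let $J(u)=\ad_{g_0}+\sum_\alpha u^\alpha\ad_{g_\alpha}$, so that $\frac d{ds}\Phi_s^*Y=\Phi_s^*(J(u(s))Y)$. Iterate the integral form of this identity $K+1$ times. For $s=(a+\lambda)\Delta$ with $\lambda\in[0,1]$, we find that $\Phi_s^*g_\alpha$ equals the formal power series in $\Delta$
\[
e^{\Delta J(u_0)}\cdots e^{\Delta J(u_{a-1})}e^{\lambda\Delta J(u_a)}g_\alpha,
\]
truncated after degree $K$, plus a remainder. By Lemma~\ref{lem:flow}, the remainder has $C^1(Q)$ norm at most $C\Lambda^{K+1}e^{C\Lambda}$, whose expectation is $O(S^{K+1})$.

Multiply by $\sigma(u_a^\alpha)$ and average over $\lambda$ and the actions. By independence the series becomes $(1+M)^aM_\alpha g_\alpha$, where
\[
M=\E e^{\Delta J(u_0)}-1=\Delta\ad_{g_0}+\cdots,\qquad
M_\alpha=\int_0^1\E\big[\sigma(u_0^\alpha)e^{\lambda\Delta J(u_0)}\big]d\lambda=1+\cdots .
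\]
The dots stand for longer words, each word $w$ carries the factor $\Delta^{|w|}$, and we used $\E u_0=0$. Now expand $(1+M)^a=\sum_j\binom ajM^j$ and let $\Delta^jZ_{j\alpha}$ be the truncation of $M^jM_\alpha g_\alpha$. The coefficients of pure words in $M_\alpha$ involve only $\E\sigma=1$, so they do not depend on $\alpha$.
\end{proof}

We want to express other fields through the $\bar G_{a\alpha}$, using coefficients of integral zero. For a smooth field $Y$ supported in $Q$, let
\[
\cost(Y)=\inf\Big\{n\max_{a,\alpha}\|\varphi_{a\alpha}\|_{C^1}:\ \varphi_{a\alpha}\in\cD_0,\quad Y\sim\sum_{a<n}\sum_\alpha\varphi_{a\alpha}\bar G_{a\alpha}\Big\}.
\]
The cost is subadditive and absolutely homogeneous, and it depends only on $\dv Y$.

\begin{lemma}
\label{lem:cost}
For each unit vector $\beta$ there are $C>0$ and $S_0\in(0,1]$ such that $\cost(\rho\,\bar G_{a\beta})\le CS^{-m(\beta)}$ whenever $n\ge2r$, $S\le S_0$ and $a<n$.
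\end{lemma}

\begin{proof}
\emph{Step 1: isolating the fields $Z_{j\alpha}$.}
The functions $a\mapsto\binom ai n^{-i}$, for $0\le i\le K$, are bounded by $1$ on $\{0,\dots,n-1\}$. Their Gram matrix under the uniform distribution is invertible for each $n\ge K+1=2r$. As $n\to\infty$ it converges to the Gram matrix of the monomials $x^i/i!$ on $[0,1]$, so its inverse is bounded uniformly in $n$. The dual basis gives weights $\pi_j(a)$ with
\[
\sum_{a<n}\pi_j(a)\binom ai\Delta^i=\mathbf 1_{i=j},\qquad|\pi_j(a)|\le\frac C{nS^j}\qquad(0\le i,j\le K).
\]
Set $\hat Z_{j\alpha}=\sum_a\pi_j(a)\bar G_{a\alpha}$. By Lemma~\ref{lem:expand} and the definition of the cost,
\begin{equation}
\label{eq:hatZ}
\hat Z_{j\alpha}=Z_{j\alpha}+O(S^{K+1-j}),\qquad
\cost(\varphi\hat Z_{j\alpha})\le CS^{-j}\|\varphi\|_{C^1}\quad\text{for }\varphi\in\cD_0 .
\end{equation}

\emph{Step 2: every $Y$ has $\cost(Y)\le CS^{-K}\|Y\|_{C^1}$.}
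Let $\mathbf X$ and $\hat{\mathbf Z}$ be the $r\times2rl$ matrices with columns $X_{j\alpha}$ and $\hat Z_{j\alpha}$, $j\le K$. The matrix $\mathbf X$ has full row rank on $Q$, and $\hat{\mathbf Z}=\mathbf X+O(S)$. So for small $S$, the pseudoinverse $\hat{\mathbf Z}^+$ is a right inverse that is smooth near $Q$ and bounded in $C^1(Q)$.

By Lemma~\ref{lem:dual}, $\rho X_{j\alpha}\in\cF_K$. So for each column index $i$ there is a fixed $\eta_i\in\cD^{2rl}$ with $\mathbf X\eta_i\sim0$ and $\int\eta_i=e_i$. Put
\[
\hat\eta_i=\eta_i+\hat{\mathbf Z}^+(\mathbf X-\hat{\mathbf Z})\eta_i .
\]
Then $\hat{\mathbf Z}\hat\eta_i=\mathbf X\eta_i\sim0$ and $\int\hat\eta_i=e_i+O(S)$. For small $S$ we can therefore choose scalars $|\lambda_i|\le C\|Y\|_{C^1}$ such that $\varphi=\hat{\mathbf Z}^+Y-\sum_i\lambda_i\hat\eta_i$ has integral zero. Since $\hat{\mathbf Z}\varphi\sim Y$ and $\|\varphi\|_{C^1}\le C\|Y\|_{C^1}$, the claim follows from \eqref{eq:hatZ}. This step fixes $S_0$.

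\emph{Step 3: every fixed $Y\in\cF_k$ has $\cost(Y)\le C_YS^{-k}$.}
Here ``fixed'' means independent of $n$ and $\Delta$. For $k\ge K$ the claim follows from Step 2. For $k<K$ we use downward induction on $k$. It suffices to treat $Y=\varphi X_{j\alpha}$ with $j\le k$ and a fixed $\varphi\in\cD_0$. By Lemma~\ref{lem:expand} and \eqref{eq:hatZ},
\[
\varphi X_{j\alpha}=\varphi\hat Z_{j\alpha}-\sum_{j<|w|\le K}c_{j\alpha w}\Delta^{|w|-j}\,\varphi\ad_wg_\alpha+\varphi\,O(S^{K+1-j}).
\]
The first term costs at most $CS^{-j}$ by \eqref{eq:hatZ}, and the last costs at most $CS^{1-j}$ by Step 2. For a middle term, let $i=|w|-j\ge1$. The field $\varphi\ad_wg_\alpha$ is fixed and lies in $\cF_{j+i}\subset\cF_{k+i}$ by Lemma~\ref{lem:bracket}. By induction the term costs at most $C\Delta^iS^{-k-i}\le CS^{-k}$.

\emph{Step 4: conclusion.}
By Lemma~\ref{lem:expand}, including its last sentence, $\rho\,\bar G_{a\beta}$ is a sum of boundedly many terms of three kinds.
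\begin{itemize}
\item A scalar of size $O(S^k)$ times $\rho X_{k\beta}$. It costs $O(S^{-m(\beta)})$ by Lemma~\ref{lem:dual} and Step 3.
\item A scalar of size $O(S^{|w|})$ times $\rho\ad_wg_\alpha$, where $w$ is not pure. It costs $O(1)$ by Lemma~\ref{lem:bracket} and Step 3.
\item A remainder $\rho\,O(S^{K+1})$. It costs $O(S)$ by Step 2.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of the Main Inequality}

We first treat short trajectories with the state observed directly.

\begin{lemma}
\label{lem:short}
Let $\rho$, $Q$, $\beta$ and $S_0$ be as above. There is a constant $C$ such that the following holds for $n\ge2r$ and $S\le S_0$. Suppose $h_0$ is independent of the actions and has any density $\nu$ with $\nu\ge\delta>0$ on $Q$. Then every $R=p(h_n)-q(h_0)-\sum_a\langle t_a,u_a\rangle$ and every $z\in\R^n$ satisfy
\[
\Big|\sum_az_a\langle t_a,\beta\rangle\Big|\le
\bigg(\Big(\int_Q\frac{\rho^2}{\nu}\Big)^{1/2}\|z\|_2+\frac{C\|z\|_1}{\sqrt{\delta\,\kappa_{m(\beta)}(n)}}\bigg)\|R\| .
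\]
\end{lemma}

\begin{proof}
We may assume $\|R\|<\infty$. By Lemma~\ref{lem:cost} there are $\varphi_{a\alpha}\in\cD_0$ with
\[
\sum_{a,\alpha}\varphi_{a\alpha}\bar G_{a\alpha}\sim\rho\sum_az_a\bar G_{a\beta},\qquad
\|\varphi_{a\alpha}\|_{C^1}\le\frac{C\|z\|_1}{nS^{m(\beta)}} .
\]
Let $\psi_{a\alpha}=z_a\beta_\alpha\rho-\varphi_{a\alpha}$. Then $\int\psi_{a\alpha}=z_a\beta_\alpha$ and $\dv\sum\psi_{a\alpha}\bar G_{a\alpha}=0$. Define $W=0$ if $h_0\notin Q$, and otherwise
\[
W=\frac1{\nu(h_0)}\sum_{a,\alpha}\Big(\psi_{a\alpha}(h_0)\,u_a^\alpha+\Delta\,\sigma(u_a^\alpha)\dv(\psi_{a\alpha}G_{a\alpha})(h_0)\Big).
\]

\emph{Size of $W$.} The action coordinates are orthonormal, and the $C^1(Q)$ norms of the $G_{a\alpha}$ have bounded second moments by Lemma~\ref{lem:flow}. Hence
\[
\|W\|\le\Big(\int_Q\frac{\sum\psi_{a\alpha}^2}{\nu}\Big)^{1/2}+\frac{C\Delta}{\sqrt\delta}\sum_{a,\alpha}\|\psi_{a\alpha}\|_{C^1}
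\le\Big(\int_Q\frac{\rho^2}\nu\Big)^{1/2}\|z\|_2+\frac{C\|z\|_1}{\sqrt{\delta n}\,S^{m(\beta)}},
\]
where we used $\Delta\le1/n$.

\emph{Correlations of $W$.} Averaging over the actions gives $\E[W\mid h_0]=\frac\Delta\nu\dv\sum\psi_{a\alpha}\bar G_{a\alpha}=0$.

Next, let $f$ be smooth with compact support, and put $F=f\circ\Phi_S$. Apply \eqref{eq:stein} to the first term of $W$, and integrate the second term by parts in $h$. This gives
\[
\E[Wf(h_n)]=\sum_{a,\alpha}\int\psi_{a\alpha}\,\E\Big[\sigma(u_a^\alpha)\Big(\frac{\partial F}{\partial u_a^\alpha}-\Delta\langle G_{a\alpha},\nabla_hF\rangle\Big)\Big]dh,
\]
which is zero by \eqref{eq:variation}. So $\E[W\mid h_n]=0$.

Finally, for fixed actions each divergence integrates to zero in $h$. Therefore $\E[Wu_a^\alpha]=\int\psi_{a\alpha}=z_a\beta_\alpha$.

\emph{Conclusion.} The variables $p(h_n)$ and $q(h_0)$ need not be integrable, but their difference is in $L^2$. Let $p_N$ and $q_N$ be $p$ and $q$ clipped to $[-N,N]$. Then $\E[W(p_N(h_n)-q_N(h_0))]=0$, and clipping does not increase the absolute difference. Dominated convergence gives $\E[W(p(h_n)-q(h_0))]=0$. Thus $\E[WR]=-\sum_az_a\langle t_a,\beta\rangle$, and Cauchy--Schwarz finishes the proof.
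\end{proof}

We are now ready to prove Theorem~\ref{thm:main}.

\begin{proof}
The bound $\bar m\le2r-1$ is Lemma~\ref{lem:order}(b). For the inequalities we apply Lemma~\ref{lem:short} to short windows of the trajectory. This requires control of the density at the start of each window.

Fix $\eta\in(0,1)$ with $(1-\eta)^{-3/2}\le1+\epsilon$. For $s\in[0,H]$ let $\mu_s$ be the density of $\bar\Phi_s(h_0)$. It is continuous and positive on an open subset of $\Omega$ of full $\mu_s$-mass. So there is a smooth probability density $\rho_s\le\mu_s/(1-\eta)$ whose support $Q_s$ is a compact subset of that open set.

If a diffeomorphism $\Psi$ is close enough to $\bar\Phi_s$ in $C^1$ on a compact neighborhood of $\bar\Phi_s^{-1}(Q_s)$, then the change of variables formula shows that the density of $\Psi(h_0)$ is at least $(1-\eta)\mu_s$ on $Q_s$. By Lemma~\ref{lem:flow}, $\Psi=\Phi_{b\Delta}$ is this close with probability at least $1-\eta$, provided that $\Delta$ is small and $b\Delta$ lies in a small neighborhood of $s$. Cover $[0,H]$ by finitely many such neighborhoods. We obtain finitely many densities $\rho$ and constants $\delta,\Delta_0>0$ with the following property. For $\Delta\le\Delta_0$ and each $b\le H/\Delta$, with probability at least $1-\eta$ over $u_0,\dots,u_{b-1}$, the conditional density $\nu$ of $h_b$ satisfies
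\begin{equation}
\label{eq:good}
\nu\ge\delta\ \text{ on the support of }\rho,\qquad\int\rho^2/\nu\le(1-\eta)^{-2}
\end{equation}
for one of these $\rho$.

Let $S_0$ be the smallest of the corresponding constants from Lemma~\ref{lem:cost}, and decrease $\Delta_0$ so that $\Delta_0\le S_0/(2r)$. Put $n'=\min\{n,\lfloor S_0/\Delta\rfloor\}$. Then $n'\ge2r$, and $n'\ge cn$ because $n\Delta\le H$.

Take a window $I=\{b,\dots,b+n'-1\}\subset\{0,\dots,n-1\}$, and condition on $\omega$ and the actions outside $I$. Now $x_n$ is a function of $h_{b+n'}$, and $x_0$ is a function of $h_b$ because the flow is invertible. The terms $\langle t_a,u_a\rangle$ with $a\notin I$ are constants and can be absorbed into $q$. So Lemma~\ref{lem:short} applies conditionally whenever \eqref{eq:good} holds. Averaging the resulting lower bound on the conditional second moment of $R$ gives, for all $z\in\R^I$,
\[
\Big|\sum_{a\in I}z_a\langle t_a,\beta\rangle\Big|\le\Big((1+\epsilon)\|z\|_2+\frac{C\|z\|_1}{\sqrt{\kappa_{m(\beta)}(n)}}\Big)\|R\| .
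\]
Taking $z$ to be a coordinate vector proves \eqref{eq:one}. Taking $z_a=\langle t_a,\beta\rangle$ and using $\|z\|_1\le\sqrt n\|z\|_2$ and $n\Delta\le H$ gives $\|z\|_2\le C(n\Delta)^{-m(\beta)}\|R\|$. A bounded number of windows cover $\{0,\dots,n-1\}$, which proves \eqref{eq:all}.
\end{proof}

\subsection{The Optimal Loss}

We now prove Theorem~\ref{thm:loss}. Let $R_i\in\R^l$ be the $i$-th error vector in \eqref{eq:loss}. For a unit vector $\beta$, the variable $\langle\beta,R_i\rangle$ is a residual with $n=i$ and $t_{i-1}=\beta$. So for $i\ge2r$, inequality \eqref{eq:one} gives
\begin{equation}
\label{eq:term}
\E\langle\beta,R_i\rangle^2\ge\big(1+\epsilon+C\kappa_{m(\beta)}(i)^{-1/2}\big)^{-2}.
\end{equation}

\begin{proof}[Proof of (a)]
Take $\epsilon=1$ and $\beta$ with $m(\beta)=m$. At least $\tau/(2r)$ indices satisfy $\max\{2r,\tau/2\}\le i\le\tau$. For each of them, the right side of \eqref{eq:term} is at least $c\min\{1,\kappa_m(\tau)\}$.
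\end{proof}

\begin{proof}[Proof of (b)]
Since $\kappa_{\bar m}(\tau)\le H^{2\bar m}\tau$, we have $\tau\to\infty$ and $\Delta\to0$. Fix $\epsilon\in(0,1)$. For $\epsilon\tau\le i\le\tau$ we have $\kappa_{m(\beta)}(i)\ge c_\epsilon\kappa_{\bar m}(\tau)\to\infty$. Summing \eqref{eq:term} over these $i$ and over $\beta=e_1,\dots,e_l$ gives $\liminf\cL^*\ge(1-\epsilon)/(1+\epsilon)^2$. Let $\epsilon\to0$ and recall that $\cL^*\le1$.
\end{proof}

\begin{proof}[Proof of (c)]
If $\kappa_m(\tau)\ge1$, set all matrices to zero. Otherwise $S=\tau\Delta$ satisfies $S^{2m+1}\le\Delta$.

Multiply $p$ by a smooth compactly supported cutoff that equals $1$ on a bounded neighborhood $U$ of the support of $\mu$. Apply the features
\[
\phi=(p,\ g_0p,\ \dots,\ g_0^{2m}p)
\]
to the decoded state. For $j<m$, let $B_j$ be the matrix whose columns are the constant values of $g_\alpha g_0^jp$ on $U$, so that $B_0=I$. Define
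\[
\Gamma(s)=\sum_{j<m}\frac{s^j}{j!}B_j,\qquad\Gamma_k=\int_{k\Delta}^{(k+1)\Delta}\Gamma(s)\,ds .
\]
For small $\Delta$ we have $\|\Gamma_0^{-1}\|_2\le2/\Delta$. Choose the matrices so that
\[
P\phi=\Gamma_0^{-1}p,\qquad L_i\phi=\Gamma_0^{-1}\sum_{j=0}^{2m}\frac{(i\Delta)^j}{j!}g_0^jp,\qquad T_k=\Gamma_0^{-1}\Gamma_k .
\]

Let $h(s)=\Phi_s(h_0)$ and $\bar h(s)=\bar\Phi_s(h_0)$. There is $c_0>0$ such that both trajectories stay in $U$ up to time $S$ on the event $\Lambda\le c_0$. On this event $\frac d{ds}g_0^jp(h(s))=g_0^{j+1}p(h(s))+B_ju(s)$ for $j<m$, and the same holds for $\bar h$ with zero input. Subtracting and integrating $m$ times gives, for $t=i\Delta$,
\[
p(h(t))-p(\bar h(t))-\sum_{k=0}^{i-1}\Gamma_ku_{i-1-k}=\int_0^t\frac{(t-s)^{m-1}}{(m-1)!}\big(g_0^mp(h(s))-g_0^mp(\bar h(s))\big)ds .
\]
By Lemma~\ref{lem:flow}, the right side has norm at most $CS^mV$. By Taylor's theorem, $p(\bar h(t))$ differs from $\Gamma_0L_i\phi(x_0)$ by at most $CS^{2m+1}$. Therefore
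\[
\E\big[\|R_i\|_2^2\,\mathbf 1_{\Lambda\le c_0}\big]\le\frac C{\Delta^2}\big(S^{2m}\E V^2+S^{4m+2}\big)\le C\big(\kappa_m(\tau)+\kappa_m(\tau)^2\big)\le C\kappa_m(\tau).
\]

On the event $\Lambda>c_0$ we have $\|R_i\|_2\le C\Lambda/\Delta$, since $\phi$ is bounded. With $N=(2m+1)(2m+2)$, this event contributes at most
\[
C\Delta^{-2}\,\E\Lambda^N\le C\Delta^{-2}S^N\le C\Delta^{2m}\le C\kappa_m(\tau).
\]
Averaging over $i$ completes the proof.
\end{proof}

\section{Deferred Proof from Section~\ref{sec:examples}}
\label{app:fixed}

Here we prove Theorem~\ref{thm:fixed}.

\begin{proof}
After conditioning on $\omega$, the variable $p(x_n)-q(x_0)$ is a function of $(h_0,h_n)$. Let $\mathcal B$ be the ball in the statement, and let $\delta>0$ be a lower bound for the density on it. Let $\mathcal Q(t)$ be the squared distance in $L^2(\mathcal B)$ from $\sum_a\langle t_a,u_a\rangle$ to the closed subspace of functions of $(h_0,h_n)$. Then $\|R\|^2\ge\delta\mathcal Q(t)$. Since $\mathcal Q$ is a positive semidefinite quadratic form on $\R^{nl}$, it suffices to show that $\mathcal Q(t)=0$ implies $t=0$.

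Let $J$ be the $r\times nl$ Jacobian of the $n$-th iterate of $F$ with respect to the actions. It is an analytic function on $\R^r\times\R^{nl}$. Along the first equilibrium, $J=[A^{n-1}B\ \cdots\ AB\ \ B]$ has rank $r$. So $J$ has rank $r$ on a dense open set.

Near a point of $\mathcal B$ in this set, $(h_0,h_n)$ extends to a smooth coordinate system. If $\mathcal Q(t)=0$, the smooth function $\sum_a\langle t_a,u_a\rangle$ agrees almost everywhere with a function of $(h_0,h_n)$, so it does not depend on the remaining coordinates. Hence the row vector $t^\top$ lies in the row space of $J$ on a nonempty open set. By analyticity, all $(r+1)\times(r+1)$ minors of the matrix obtained by appending $t^\top$ to $J$ vanish identically.

At both equilibria $J$ has rank $r$, so $t^\top$ lies in its row space there. This gives vectors $v,v'$ with
\[
t_{n-1-k}^\top=v^\top A^kB=v'^\top A'^kB'\qquad(0\le k<n).
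\]
Let $\chi$ and $\chi'$ be the characteristic polynomials of $A$ and $A'$. The difference of the two sequences on the right satisfies the linear recurrence with polynomial $\chi\chi'$, which has degree $2r\le n$. So the sequences agree for all $k\ge0$. The common sequence is annihilated by both $\chi$ and $\chi'$. These polynomials are coprime, so the sequence is zero, and $t=0$.

Finally, each coordinate of the $n$-th error term in \eqref{eq:loss} is a residual with $\|t_{n-1}\|_2=1$. Hence $\cL^*\ge c/\tau$ for all $\tau\ge n$.
\end{proof}

\end{document}
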